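\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Cov}{Cov}

\title{\LARGE\bfseries A Seminorm Theory of Instability for Persistent Contrastive Divergence: From Mobile Traps to Boltzmann Machines}
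\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stability of persistent contrastive divergence (PCD), a standard algorithm for training Boltzmann machines. Existing guarantees need projections, bounded iterates, uniform mixing, or stepsizes $a/k$ with a small model-dependent constant $a$. A common explanation for its success without these safeguards is that learning penalizes the configurations visited by the chains, and so forces the chains to move. We prove that this effect does not make PCD stable. We construct a fully connected, fully visible Boltzmann machine and an open set of well-specified data distributions on which the log-likelihood tends to $-\infty$ with positive probability. This holds from every initialization, for any number of chains (including one), any number of Gibbs sweeps, and all stepsizes $a/(k+b)^{\xi}$ with $1/2<\xi<1$. We also obtain divergence for a restricted Boltzmann machine.

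The proof uses seminorm stability to establish divergence. The chains wander on a plateau that defines a seminorm on the parameters. The iterates converge in this seminorm, which keeps the plateau flat, and they escape along its kernel, which seals the plateau off.

As consequences, stepsizes of order $1/k$ are the exact boundary for convergence on all fully visible machines, and parallel tempering restores convergence under all non-increasing Robbins--Monro stepsizes if and only if its ladder includes infinite temperature.
\end{abstract}

\section{Introduction}\label{sec:intro}
A Boltzmann machine \citep{ackley} is a distribution $\pi_\theta(z)\propto\exp\langle\theta,T(z)\rangle$ on $\{\pm1\}^n$, where $T(z)$ lists the units $z_i$ and the products $z_iz_j$ along the edges of a graph. The gradient of its log-likelihood is the difference between the mean of $T$ under the data and its mean under the model. The second mean is generally intractable. Persistent contrastive divergence (PCD), also called stochastic maximum likelihood \citep{younes88,tieleman}, estimates it with $N$ Gibbs chains that are never restarted:
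\begin{align}\label{eq:pcd}
\theta_{k+1}=\theta_k+\alpha_k\Big(M_{k+1}-\frac1N\sum_{j=1}^N T(Z^j_{k+1})\Big).
\end{align}
Here $M_{k+1}$ is the data term, and $Z^j_{k+1}$ is obtained from $Z^j_k$ by a few Gibbs sweeps under $\theta_k$.

When all units are observed, the log-likelihood is strictly concave. If it has a maximizer and the samples are exact, then Eq.~\eqref{eq:pcd} converges almost surely under the Robbins--Monro conditions $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. For persistent chains, \citet{younes88} proved convergence when $\alpha_k=a/(k+1)$ and $a$ is small enough. The restriction arises because the mixing time can be exponential in $\|\theta_k\|$. This leads to the following question.
\begin{center}
\emph{Does unprojected PCD converge on Boltzmann machines under ordinary Robbins--Monro stepsizes?}
\end{center}

For general Markovian algorithms, \citet{younes99} already pointed out that divergence is possible. In a model with tied weights the mechanism is simple. If the only parameter is an inverse temperature and the chain sits at a poor local optimum, then the update lowers the temperature and the chain freezes, as in simulated annealing with fast cooling \citep{hajek}.

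In a Boltzmann machine every weight and bias is free, and a single chain cannot freeze. To see this, let $m$ be the data mean of $T$ and let $\tau_k=\sum_{j<k}\alpha_j$. If the chain stayed at $z$ forever, then $\theta_k/\tau_k\to m-T(z)$. Flipping unit $i$ would then raise $\langle\theta_k,T\rangle$ by about $2\tau_k\sum_{S\ni i}(1-m_ST_S(z))$, where $S$ ranges over the features that involve $i$. This tends to $+\infty$, so the unit would flip. \citet{fastweights} identified this self-correction as a reason why PCD works at large learning rates. To our knowledge, it has remained open whether it guarantees stability.

We show that it does not. In our construction every unit keeps flipping, and the set of visited configurations is so rich that its moments lie in the interior of the marginal polytope. Nevertheless, the chains never leave this set.

\subsection{Main Contributions}
\begin{itemize}
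\item \textbf{Divergence through Seminorm Stability.} We associate a seminorm with any plateau of the energy landscape. We show that the iterates of PCD can converge in this seminorm while escaping to infinity along its kernel (Theorem \ref{thm:general}).

\item \textbf{Instability on Boltzmann Machines.} We answer the question above in the negative for a fully connected, fully visible machine with $230$ units (Theorem \ref{thm:full}). The result holds for an open set of well-specified data distributions, and in every linear parametrization of the model. We also answer it for a restricted Boltzmann machine (RBM) with $70$ visible and $160$ hidden units (Theorem \ref{thm:rbm}). The machines do not depend on the number of chains or sweeps.

\item \textbf{Sharp Conditions on Stepsizes and Temperatures.} If $k\alpha_k\to0$, then PCD converges on every fully visible machine. If $\liminf_kk\alpha_k>0$, then it can diverge from the zero initialization with probability $1-e^{-\Omega(n)}$, even though the target distribution mixes in $O(\log n)$ sweeps (Theorem \ref{thm:steps}). With a constant stepsize and several chains, divergence can be almost sure (Proposition \ref{prop:constant}). Parallel tempering removes the instability under Robbins--Monro stepsizes exactly when its smallest inverse temperature is zero (Theorem \ref{thm:pt}).
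\end{itemize}
The new content lies in the divergence statements. The convergence statements follow classical arguments, and we include them to show that the conditions are sharp.

\subsection{Related Literature}
\textbf{Convergence of PCD.} Beyond the small-stepsize results of \citet{younes88,younes99}, available guarantees impose stability or assume it. They use truncations or projections \citep{amp,av,afm}, or ergodicity bounds that are uniform in the parameter \citep{karimi}. In work on deep Boltzmann machines, boundedness of the iterates is treated as a practical observation \citep{dbm}. Our results show that it cannot be derived from the Robbins--Monro conditions.

\textbf{Self-Correcting Samplers.} Two relatives of Eq.~\eqref{eq:pcd} are stable without projection. Herding replaces sampling by maximization, and its weights are bounded if each chosen configuration scores at least as well as the data \citep{welling,gelfand}. The Wang--Landau algorithm uses the indicators of a partition as features, and \citet{fort} prove its stability when the proposal density is bounded below on the whole space. These results require a form of global search that a Gibbs sampler does not provide. We borrow the herding rule in one step of our proof.

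\textbf{Failures of Approximate Learning.} \citet{fischer} observed experimentally that the likelihood of an RBM can deteriorate under PCD, and \citet{desjardins} proposed parallel tempering to improve the sampler. Trapped chains and out-of-equilibrium training remain active concerns \citep{cuin,tulinski}. Non-convergence examples are known for other algorithms, including regularized contrastive divergence \citep{sutskever} and the perceptron with approximate inference \citep{kulesza}. Those algorithms follow biased directions. The direction used by PCD is unbiased in stationarity at every fixed parameter.

\textbf{Seminorm Stability.} \citet{chen} study stochastic approximation (SA) under seminorm contraction. They characterize stability modulo a subspace by a Lyapunov equation in positive semi-definite matrices, and note that the iterates may be unbounded along the kernel. That picture is the starting point of our construction. Their SA theorems assume a global contraction and a noise chain that does not depend on the iterate. We therefore prove a local version for controlled chains, using the Poisson equation method of \citet{bmp}.

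\textbf{Parity Models.} Describing spin dynamics through violated parity checks is standard in the study of glasses \citep{newman}. It is also known that hidden units can represent parities \citep{martens}. We need a representation that creates no barriers along the plateau and keeps the moments away from the boundary of the marginal polytope.

\section{Preliminary Results on Traps}\label{sec:traps}
Let $T:\{\pm1\}^n\to\R^d$ be a feature map whose marginal polytope $\cM=\operatorname{conv}\{T(z)\}$ has non-empty interior. Write $f_\theta=\langle\theta,T\rangle$ and $\pi_\theta\propto e^{f_\theta}$. The Boltzmann machine on a graph has one feature $z_i$ for each vertex and one feature $z_iz_j$ for each edge. These features are centered and orthonormal under the uniform distribution, so $0\in\inte\cM$ in this case. Two configurations are \emph{neighbors} if they differ in one unit. Vector norms are Euclidean.

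\subsection{Traps and Their Seminorms}
\begin{definition}\label{def:trap}
Let $v\in\R^d$ and $\Delta>0$. Let $\cU$ be a non-empty set of configurations, and let $\cT$ be the set of maximizers of $f_v$ in $\cU$. We call $\cU$ a \emph{trap} for $v$, with \emph{plateau} $\cT$ and \emph{depth} $\Delta$, if the following hold.
\begin{enumerate}[(1)]
\item The set $\cT$ is connected by single flips.
\item Every $z\in\cU\setminus\cT$ has a neighbor in $\cU$ with a strictly larger value of $f_v$.
\item Every $z\notin\cU$ that has a neighbor in $\cU$ satisfies $f_v(z)\le\max_\cU f_v-\Delta$.
\end{enumerate}
\end{definition}

A chain on the plateau cannot detect parameters in the subspace
\[
E=\{u\in\R^d\mid f_u\text{ is constant on }\cT\},
\]
which contains $v$. Let $\Pi$ be the orthogonal projection onto $E^\perp$. The seminorm of the trap is
\[
p(u)=\min_{u'\in E}\|u-u'\|=\|\Pi u\|.
\]
Given a base point $\theta^\circ\in\R^d$, define
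\[
\nu_u=\pi_{\theta^\circ+u}(\,\cdot\mid\cT),\qquad \mu(u)=\Ex_{\nu_u}[T],\qquad \Sigma=\nabla\mu(0)=\Cov_{\nu_0}(T).
\]
Three facts follow directly from these definitions: $\nu_u=\nu_{\Pi u}$, $\ker\Sigma=E$, and the means of $T$ under any two distributions on $\cT$ differ by an element of $E^\perp$.

\subsection{A Mobile Trap in a Pairwise Model}\label{sec:construction}
If the data mean equals $\mu(0)+v$, then chains in equilibrium on $\cT$ push the parameter in the direction $v$, which deepens the trap. The difficulty is that $\mu(0)+v$ must be the mean of some distribution. This fails for a plateau consisting of one configuration, by the calculation in Section \ref{sec:intro}. It also fails for a plateau of global maximizers. We now construct a plateau for which it holds.

\vspace{3mm}\noindent\textbf{Parity Checks.} There are $40$ \emph{checks} $(a,b,t)$, where $a,b\in\mathbb{Z}_5$, $a\ne b$, and $t\in\{0,1\}$. The eight checks with first coordinate $a$ form \emph{block} $a$. We place them, in any order, at the vertices of a three-dimensional cube. There are $70$ units $x_i$ of two kinds.
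\begin{itemize}
\item Each of the $60$ edges of the five cubes is an \emph{edge unit}. It belongs to the two checks at its endpoints.
\item Each of the $10$ pairs $(b,t)$ is an \emph{exchange unit}. It belongs to the four checks $(a,b,t)$ with $a\ne b$.
\end{itemize}
Thus each check $c$ has a set $S_c$ of four units. We call $c$ a \emph{defect} of $x$ if $\prod_{i\in S_c}x_i=-1$, and write $D(x)$ for the set of defects. Let
\[
\cC=\{x\mid D(x)=\emptyset\},\qquad \cX=\{x\mid D(x)\text{ consists of two checks in different blocks}\}.
\]
The set $\cC$ is a group under coordinatewise multiplication, and the configurations with a given defect set form a coset of $\cC$. The next lemma is proved in Appendix \ref{pf:checks}.

\begin{lemma}\label{le:checks}
The checks have the following properties.
\begin{enumerate}[(1)]
\item Two distinct checks share at most one unit.
\item Every set of checks of even size is the defect set of some $x$.
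\item Under the uniform distribution on any coset of $\cC$, we have $\Ex[x]=0$ and $\Ex[xx^\top]=I$.
\item The set $\cX$ is connected by single flips. Each of its neighbors outside $\cX$ has at least four defects.
\end{enumerate}
\end{lemma}
In words, the two defects can travel everywhere, but they never occupy the same block and so cannot annihilate.

\vspace{3 mm}\noindent\textbf{Reduction to Pairwise Interactions.} Let $H=\one\one^\top-2I\in\R^{4\times4}$. This is a symmetric matrix with entries $\pm1$ and $H^2=4I$. For $y\in\{\pm1\}^4$, a direct calculation gives
\begin{align}\label{eq:H}
Hy=\pm2y\ \text{ if }\prod_iy_i=1,\qquad Hy\in\{\pm4e_1,\dots,\pm4e_4\}\ \text{ if }\prod_iy_i=-1.
\end{align}
Fix an integer $r\ge1$. For each check $c$ and each $l\in\{1,\dots,r\}$, add four units $h_{c,l}\in\{\pm1\}^4$. Define the parameter vector $w$, with entries in $\{0,\pm1\}$, by
\begin{align}\label{eq:w}
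f_w(x,h)=\sum_{c}\sum_{l=1}^rh_{c,l}^\top Hx_{S_c}.
\end{align}
By Eq.~\eqref{eq:H}, we have $\max_hf_w(x,h)=r(320-4|D(x)|)$. We say that $h$ is \emph{optimal} for $x$ if it attains this maximum. Let
\[
\cU=\cX\times\{\pm1\}^{160r},\qquad\cT=\{(x,h)\mid x\in\cX,\ h\text{ is optimal for }x\},
\]
and let $\mu_\cT$ be the mean of $T$ under the uniform distribution on $\cT$.

\begin{proposition}\label{prop:trap}
The following statements hold.
\begin{enumerate}[(1)]
\item The set $\cU$ is a trap for $w$ with plateau $\cT$ and depth $8r$. The $x$-marginal of the uniform distribution on $\cT$ is uniform on $\cX$.
\item Consider the machine on the complete bipartite graph between $x$ and $h$. Then $\mu_\cT=\frac{39}{80}w$. If $x$ is uniform on $\cC$ and $h$ is optimal, then the mean of $T$ is $\frac12w$. In particular, $aw\in\inte\cM$ for all $a\in[0,\frac12)$.
\item Consider the machine on the complete graph, with $r=1$. Then $\mu_\cT\in\inte\cM$.
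\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{pf:trap}. Part (3) is the main step. It says that no non-constant quadratic function attains its global maximum on all of $\cT$. We prove this by averaging such a function over a symmetry group of $\cT$, and then evaluating it on configurations with zero, two, and four defects.

\section{Markovian Stochastic Approximation inside a Trap}\label{sec:sa}
\subsection{Problem Setting}
Let $O\subseteq\{1,\dots,n\}$ be the set of observed units, and let $q$ be the data distribution on $\{\pm1\}^O$. The log-likelihood is $\ell(\theta)=\Ex_{x\sim q}[\log\pi_\theta(z_O=x)]$. Its gradient is $m(\theta)-\Ex_{\pi_\theta}[T]$, where
\[
m(\theta)=\Ex_{x\sim q}\,\Ex_{\pi_\theta}[T\mid z_O=x].
\]
The model is \emph{fully visible} if all units are observed. In that case $m(\theta)=m$ is constant. We use the standard fact that $\theta\mapsto\Ex_{\pi_\theta}[T]$ is a continuous bijection from $\R^d$ onto $\inte\cM$ \citep[Section 3]{wj}. For a fully visible model with $m\in\inte\cM$, the function $\ell$ is strictly concave, tends to $-\infty$ at infinity, and has a unique maximizer $\theta^*$.

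A \emph{sweep} visits the units once in a fixed order. At each unit it replaces the current configuration $z$ by the corresponding neighbor $z'$ with probability $1/(1+e^{f_\theta(z)-f_\theta(z')})$. Block Gibbs sampling for an RBM is a special case.

\begin{algorithm}[ht]
\caption{Persistent Contrastive Divergence}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Integers $N,K\ge1$, stepsizes $\{\alpha_k\}$, and initializations $\theta_0$ and $Z_0=(Z_0^1,\dots,Z_0^N)$.
\FOR{$k=0,1,\dots$}
\STATE For each $j$, independently obtain $Z^j_{k+1}$ from $Z^j_k$ by $K$ sweeps under $\theta_k$.
\STATE Set $M_{k+1}=m(\theta_k)$ (full batch), or let $M_{k+1}$ be the average of $\Ex_{\pi_{\theta_k}}[T\mid z_O=x]$ over a fixed number of fresh independent draws $x\sim q$ (mini-batch).
\STATE Set $\theta_{k+1}=\theta_k+\alpha_k(M_{k+1}-\phi(Z_{k+1}))$, where $\phi(Z)=\frac1N\sum_jT(Z^j)$.
\ENDFOR
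\end{algorithmic}
\end{algorithm}

Unless stated otherwise, all results hold for every $N$, every $K$, and both versions of Line 4.

\begin{condition}\label{cond}
The stepsizes are positive and non-increasing, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{condition}

\begin{assumption}\label{as}
There are a vector $v$, a trap for $v$ of depth $\Delta$, and a base point $\theta^\circ$ such that the following hold.
\begin{enumerate}[(1)]
\item We have $\mu(0)\in\inte\cM$, and $m(\theta)\in\inte\cM$ for all $\theta$.
\item There are constants $C,c_0>0$ and a smooth map $\psi:\R^d\to E^\perp$ such that
\[
\|m(\theta^\circ+sv+u)-\mu(0)-v-\psi(u)\|\le Ce^{-c_0s},\qquad\forall\,s\ge0,\ \|u\|\le1.
\]
\item We have $\psi(0)=0$. There is $\kappa<1$ such that $\psi(u)=\psi(\Pi u)$ and $u^\top\nabla\psi(0)u\le\kappa\,u^\top\Sigma u$ for all $u$.
\end{enumerate}
\end{assumption}

For a fully visible model, Assumption \ref{as} holds with $\psi=0$ as soon as $m=\mu(0)+v$ and both $m$ and $\mu(0)$ are interior points of $\cM$. The map $\psi$ accounts for hidden units.

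\subsection{Divergence Analysis}
Recall that $\tau_k=\sum_{j<k}\alpha_j$.

\begin{theorem}\label{thm:general}
Suppose that Condition \ref{cond} and Assumption \ref{as} hold, and that
\begin{align}\label{eq:summable}
\sum_{k}e^{-\Delta\tau_k}<\infty.
\end{align}
Then, for every initialization of Algorithm \ref{alg}, the following hold simultaneously with positive probability.
\begin{enumerate}[(1)]
\item All chains eventually remain in $\cU$.
\item The iterates converge in the seminorm: $p(\theta_k-\theta^\circ)\to0$.
\item The iterates escape along the kernel: $\theta_k-\tau_kv$ converges, and
\[
\lim_{k\to\infty}\frac{\ell(\theta_k)}{\tau_k}=\Ex_{x\sim q}\Big[\max_{z:\,z_O=x}f_v(z)\Big]-\max_zf_v(z).
\]
\end{enumerate}
\end{theorem}

Consider $\alpha_k=a/(k+b)^\xi$ with $a,b>0$. When $1/2<\xi<1$, Eq.~\eqref{eq:summable} holds for every $a$. When $\xi=1$, it holds for $a>1/\Delta$.

\subsection{Proof of Theorem \ref{thm:general}}
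Given a real number $s_0$, write
\[
\theta_k=\theta^\circ+s_kv+u_k,\qquad s_k=s_0+\tau_k.
\]
For large $s_k$, a chain in $\cU$ has equilibrium distribution close to $\nu_{u_k}$. The mean drift of $u_k$ is then close to
\[
F(u)=\psi(u)+\mu(0)-\mu(u).
\]
This map takes values in $E^\perp$ and satisfies $F(u)=F(\Pi u)$. Its Jacobian $A=\nabla F(0)$ is singular, so it is not Hurwitz. However, it satisfies
\[
A^\top\Pi+\Pi A+Q=0,\qquad\text{where } Q=-(A+A^\top)\succeq2(1-\kappa)\Sigma\ \text{ and }\ \ker Q=E.
\]
This is the seminorm Lyapunov equation of \citet{chen}, and it identifies $p^2$ as a Lyapunov function. Indeed, Taylor's theorem gives $\langle\Pi u,F(u)\rangle\le-(1-\kappa)u^\top\Sigma u+O(p(u)^3)$. Hence there are $\lambda>0$ and $\rho_0\in(0,1/2]$ such that
\begin{align}\label{eq:drift}
\langle\Pi u,F(u)\rangle\le-\lambda\,p(u)^2,\qquad\forall\,\|u\|\le\rho_0.
\end{align}
The next proposition turns this drift into a probability bound. Its proof is in Appendix \ref{pf:local}.

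\begin{proposition}\label{prop:local}
Under the hypotheses of Theorem \ref{thm:general}, fix $s_0\in\R$ and $\delta>0$. There is $\rho>0$ such that the following holds for all large $k_0$. If all chains lie in $\cT$ at time $k_0$ and $\|u_{k_0}\|\le\rho$, then, with conditional probability at least $1-\delta$, the chains never leave $\cU$, $p(u_k)\to0$, and $u_k$ converges.
\end{proposition}

It remains to reach such a state. The next lemma is proved in Appendix \ref{pf:enter}.

\begin{lemma}\label{le:enter}
Under Condition \ref{cond} and Assumption \ref{as}, for every initialization there is $s_0\in\R$ with the following property. For every $\rho>0$ and all large $k_0$, with positive probability all chains lie in $\cT$ at time $k_0$ and $\|u_{k_0}\|\le\rho$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Take $s_0$ from Lemma \ref{le:enter}, and apply Proposition \ref{prop:local} with $\delta=1/2$. Since $v\in E$, we have $p(\theta_k-\theta^\circ)=p(u_k)$. This proves every claim except the last limit. The gradient of $\ell$ is bounded, so $\ell(\theta_k)=\ell(\tau_kv)+O(1)$. The limit follows because the logarithm of a sum of at most $2^n$ exponentials is within $n\log2$ of the largest exponent.
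\end{proof}

\section{Applications in Boltzmann Machine Learning}\label{sec:app}
We say that PCD \emph{diverges} if $\|\theta_k\|\to\infty$ and $\ell(\theta_k)\to-\infty$.

\subsection{Fully Connected Machines}
\begin{theorem}\label{thm:full}
Consider the fully connected, fully visible Boltzmann machine with $230$ units. There are $\Delta>0$ and a non-empty open set $\Theta\subseteq\R^d$ with the following property. If $q=\pi_{\theta^*}$ for some $\theta^*\in\Theta$, and the stepsizes satisfy Condition \ref{cond} and Eq.~\eqref{eq:summable}, then PCD diverges with positive probability from every initialization. The statement remains true if $T$ is replaced by any invertible affine image of $T$.
\end{theorem}

The last sentence covers units with values in $\{0,1\}$, centering by fixed offsets, and fixed positive definite preconditioners.

\begin{proof}
Use the construction of Section \ref{sec:construction} with $r=1$. By Proposition \ref{prop:trap} (3), there is $\varepsilon>0$ with $\mu_\cT+\varepsilon w\in\inte\cM$. Consider the map
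\[
E\times E^\perp\ni(v,\theta^\circ)\longmapsto v+\Ex_{\pi_{\theta^\circ}}[T\mid\cT].
\]
At $(\varepsilon w,0)$, its derivative is the identity on $E$ and the covariance of $T$ under the uniform distribution on $\cT$ on $E^\perp$. This derivative is invertible. By the inverse function theorem, every $m$ near $\mu_\cT+\varepsilon w$ can be written as $m=v+\mu(0)$, with $v\in E$ near $\varepsilon w$ and with base point $\theta^\circ$ near $0$.

For such $v$, the function $f_v$ is constant on $\cT$, and the strict inequalities between values of $f_w$ persist. Thus $\cU$ is a trap for $v$ with plateau $\cT$ and depth $\Delta=7\varepsilon$, provided that the neighborhood is small. Shrinking it further, both $m$ and $\mu(0)$ are interior points, so Assumption \ref{as} holds with $\psi=0$. Let $\Theta$ be the preimage of this open neighborhood under $\theta\mapsto\Ex_{\pi_\theta}[T]$. By Theorem \ref{thm:general}, with positive probability $\ell(\theta_k)/\tau_k\to\langle v,m\rangle-\max f_v$. This limit is negative because $m$ is an interior point and $v\ne0$.

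Under an invertible affine change of features, the function in Eq.~\eqref{eq:w} is still $f_{w'}$ for some $w'$, up to an additive constant. The plateau mean is still an interior point. The same proof therefore applies.
\end{proof}

\subsection{Restricted Boltzmann Machines}
We now use the complete bipartite graph and observe only $x$. The data distribution is
\[
q=\tfrac12\operatorname{Unif}(\cC)+\tfrac12\operatorname{Unif}(\cX),
\]
which is the empirical distribution of a finite training set.

\begin{theorem}\label{thm:rbm}
Consider the RBM with $70$ visible and $160r$ hidden units, trained on $q$. Suppose that Condition \ref{cond} holds and $\sum_ke^{-r\tau_k/20}<\infty$. Then, from every initialization, with positive probability
\[
\frac{\theta_k}{\tau_k}\to\frac{w}{160}\qquad\text{and}\qquad\frac{\ell(\theta_k)}{\tau_k}\to-\frac r{40}.
\]
\end{theorem}

\begin{proof}
We verify Assumption \ref{as} with $\theta^\circ=0$, $v=w/160$, and $\Delta=r/20$.

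By Proposition \ref{prop:trap} (2), $\mu(0)=\frac{39}{80}w$ is an interior point. Suppose that $m(\theta)$ is a boundary point. A supporting hyperplane gives $u\ne0$ such that $f_u$ is constant on the support of $q(x)\pi_\theta(h\mid x)$. This support contains $\cC\times\{\pm1\}^{160r}$. Under the uniform distribution on that set, the features are centered and orthonormal by Lemma \ref{le:checks} (3). Hence $f_u$ has variance $\|u\|^2>0$, a contradiction.

For $\|u\|\le1$, the distribution $\pi_{sv+u}(h\mid x)$ gives exponentially small mass, as $s\to\infty$, to values of $h$ that are not optimal for $x$. If $x\in\cC$, the optimal $h$ is unique. If $x\in\cX$, the distribution conditioned on optimality is $\nu_u(h\mid x)$. Therefore, up to an exponentially small error,
\[
m(sv+u)=\tfrac12\cdot\tfrac12w+\tfrac12\mu(0)+\psi(u),\qquad\psi(u)=\tfrac12\big(\Ex_{x\sim\operatorname{Unif}(\cX)}\Ex_{\nu_u}[T\mid x]-\mu(0)\big).
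\]
The first two terms add up to $\mu(0)+v$. The vector $2\psi(u)$ is a difference of two means over $\cT$, so it lies in $E^\perp$. Also $\psi(u)=\psi(\Pi u)$ and $\psi(0)=0$. By the law of total covariance,
\[
\nabla\psi(0)=\tfrac12\Ex_{\nu_0}[\Cov_{\nu_0}(T\mid x)]\preceq\tfrac12\Sigma.
\]
Thus Theorem \ref{thm:general} applies. The limit of $\ell(\theta_k)/\tau_k$ is $\frac1{160}\cdot\frac12\cdot(-8r)$.
\end{proof}

\subsection{The Choice of Stepsizes}
The next theorem locates the boundary between schedules that converge on all fully visible machines and schedules that do not. Part (1) is a version of the result of \citet{younes88}.

\begin{theorem}\label{thm:steps}
Suppose that Condition \ref{cond} holds.
\begin{enumerate}[(1)]
\item If $k\alpha_k\to0$, then $\theta_k\to\theta^*$ almost surely on every fully visible machine with $m\in\inte\cM$.
\item If $\liminf_kk\alpha_k>0$, then there are fully visible machines of bounded degree, with an arbitrarily large number $n$ of units, and data $q=\pi_{\theta^*}$ such that the following hold. The Gibbs sampler for $q$ mixes in $O(\log n)$ sweeps. Yet PCD, started from $\theta_0=0$ and uniformly random chains, diverges with probability $1-e^{-\Omega(n)}$. The implied constants and the degree bound do not depend on $n$.
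\end{enumerate}
\end{theorem}

The schedules in Part (1) have $\tau_k=o(\log k)$. They are therefore very slow: the product $\prod_{j<k}(1-\lambda\alpha_j)$ decays more slowly than any power of $k$, for each fixed small $\lambda>0$. Part (2) shows that rapid mixing at the target does not justify a faster schedule. The proof is in Appendix \ref{pf:steps}.

Constant stepsizes are common in practice. When there are several chains, a more elementary example is available, because the chains can freeze in different configurations. See Appendix \ref{pf:constant} for the proof.

\begin{proposition}\label{prop:constant}
Consider the fully visible machine on the three-dimensional cube. Let $q$ have zero biases and all weights equal to $\operatorname{artanh}(0.3)$. If $N$ is a multiple of $6$, then PCD diverges almost surely, for every constant stepsize and every initialization.
\end{proposition}

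This target satisfies Dobrushin's condition, since $3\cdot0.3<1$.

\subsection{Parallel Tempering}
Fix inverse temperatures $1=\beta_1>\dots>\beta_B\ge0$, and replace each chain by a ladder $(z^1,\dots,z^B)$. In each iteration, every $z^l$ first undergoes $K$ sweeps under $\beta_l\theta_k$. Then, for $l=B-1,\dots,1$ in this order, $z^l$ and $z^{l+1}$ are swapped with probability
\[
\min\big\{1,\exp\big((\beta_l-\beta_{l+1})(f_{\theta_k}(z^{l+1})-f_{\theta_k}(z^l))\big)\big\}.
\]
The statistic $\phi$ is the average of $T(z^1)$ over the $N$ ladders.

\begin{theorem}\label{thm:pt}
Consider PCD with parallel tempering under Condition \ref{cond}.
\begin{enumerate}[(1)]
\item If $\beta_B>0$, then Theorems \ref{thm:general}, \ref{thm:full}, and \ref{thm:rbm} remain valid when the exponent in each summability condition is multiplied by $\beta_B$.
\item If $\beta_B=0$, then $\theta_k\to\theta^*$ almost surely on every fully visible machine with $m\in\inte\cM$.
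\end{enumerate}
\end{theorem}

Thus no fixed ladder of finite temperatures, however long, guarantees convergence. The proof is in Appendix \ref{pf:pt}.

\section{Conclusion}
We showed that the self-correction in PCD does not guarantee stability on Boltzmann machines, even when the likelihood is strictly concave and the model is well specified. Self-correction stabilizes the parameters in the seminorm of the visited plateau, and they can still diverge along its kernel. These are worst-case results. For a fixed machine and small stepsizes, the probability of divergence may be very small, and we have not shown that traps arise for natural data. Our single-chain results require decreasing stepsizes. Extending them to constant stepsizes would need a global version of Eq.~\eqref{eq:drift} that accounts for slow mixing within the plateau.

\newpage
\begin{center}{\LARGE\bfseries Appendices}\end{center}
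\appendix

\section{Supplementary Results for Section \ref{sec:traps}}
\subsection{Proof of Lemma \ref{le:checks}}\label{pf:checks}
\begin{enumerate}[(1)]
\item Checks in the same block have different exchange units, so they can share only a cube edge. Checks in different blocks can share only an exchange unit.

\item The map $x\mapsto D(x)$ is linear over $\mathbb{F}_2$. Since the cubes are connected, edge units generate all sets that meet every block in an even number of checks. The exchange unit $(b,t)$ changes the parity of every block except $b$. The vectors $\one-e_b$ span the even-weight vectors of $\mathbb{F}_2^5$, which proves the claim.

\item A character $\prod_{i\in S}x_i$ has mean zero on each coset of $\cC$, unless $S$ is the symmetric difference of the sets $S_c$ over some family of checks. We show that such an $S$ cannot have size one or two. If the family meets a cube in a non-empty proper subset, then $S$ contains at least three edge units, because the cube is $3$-edge-connected. Otherwise, the family is the union of the blocks in some set $V\subseteq\mathbb{Z}_5$. Then $S$ consists of the units $(b,0)$ and $(b,1)$ for which $|V\setminus\{b\}|$ is odd. These $b$ form $V$ if $|V|$ is even, and $\mathbb{Z}_5\setminus V$ if $|V|$ is odd. Their number is even in both cases, so $|S|\in\{0,4,8\}$.

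\item Let $x\in\cX$. An edge unit toggles two checks in one block, and at most one of them is a defect. Flipping it therefore moves a defect within its cube or creates two new defects. An exchange unit toggles four checks in four different blocks. If both defects are among them, the result is again in $\cX$. Otherwise, it has at least four defects. This proves the second claim.

For connectivity, note that each defect can be moved anywhere in its cube. Suppose that the defects occupy blocks $a$ and $a'$. For any $b\notin\{a,a'\}$ and any $t$, we can move them to $(a,b,t)$ and $(a',b,t)$ and flip $(b,t)$. They then occupy the two blocks other than $a,a',b$. So the occupied pair can move to any disjoint pair. These moves form the Petersen graph, which is connected. Hence every admissible defect set can be reached.

Let $\cC_0$ be the set of $\gamma\in\cC$ such that $\gamma x$ can be reached from $x$ within $\cX$. It remains to show that $\cC_0=\cC$. Whether a flip is allowed depends only on the defect set, so $\cC_0$ is a subgroup. It contains the product of the flips along any closed walk of defect sets, since we can travel to the start of the walk and later retrace that route. In particular, $\cC_0$ contains the following elements.
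\begin{enumerate}[(i)]
\item Every cycle of every cube.
\item For each $b$, an element whose flipped exchange units are exactly $(b,0)$ and $(b,1)$. To obtain it, exchange through one unit and return through the other.
\item An element that flips exactly one exchange unit for each $b$. To obtain it, follow the block pairs $01\to23\to40\to12\to34\to01$, which use $b=4,1,3,0,2$.
\end{enumerate}
Now let $\gamma\in\cC$. Multiplying the checks of block $a$ gives $\prod_{b\ne a}\gamma_{(b,0)}\gamma_{(b,1)}=1$ for every $a$. Thus $\gamma_{(b,0)}\gamma_{(b,1)}$ does not depend on $b$. After multiplication by elements of types (ii) and (iii), $\gamma$ flips no exchange unit. It then flips an even number of edges at every cube vertex, so it is a product of elements of type (i). Hence $\gamma\in\cC_0$.
\end{enumerate}

\subsection{Proof of Proposition \ref{prop:trap}}\label{pf:trap}
Call the entries of $Hx_{S_c}$ the \emph{inputs} of the units $h_{c,l}$. A vector $h$ is optimal if and only if each unit with a non-zero input agrees with the sign of that input.

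\vspace{2mm}\noindent\textbf{Part (1).} If $h$ is not optimal, flipping one of its units strictly increases $f_w$. On $\cT$ we have $f_w=312r$. A neighbor of $\cU$ outside $\cU$ has at least four defects, so its value is at most $304r$.

For fixed $x\in\cX$, Eq.~\eqref{eq:H} shows that exactly $6r$ inputs vanish. The optimal $h$ thus form a subcube of dimension $6r$, which gives the claim about the marginal. When one unit of $x$ is flipped, each input is an even integer that changes by at most $2$. No input can pass from positive to negative, or conversely. Hence two neighbors in $\cX$ have a common optimal $h$. Since $\cX$ is connected, so is $\cT$.

\vspace{2mm}\noindent\textbf{Part (2).} Let $h$ be uniform among the optimal vectors for $x$. By Eq.~\eqref{eq:H}, $\Ex[h_{c,l}\mid x]$ equals $\frac14Hx_{S_c}$ if $c$ is a defect, and $\frac12Hx_{S_c}$ otherwise. Condition on $D(x)$ and apply Lemma \ref{le:checks} (3). All single units have mean zero. The mean of $h_{c,l}x_i$ vanishes for $i\notin S_c$, and the mean of $h_{c,l}x_{S_c}^\top$ is $\frac14H$ or $\frac12H$, respectively. On $\cC$ this gives the mean $\frac12w$. On $\cX$, each check is a defect with probability $1/20$, which gives $(\frac12-\frac1{80})w$. The last claim follows from $0\in\inte\cM$ and $\frac12w\in\cM$.

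\vspace{2mm}\noindent\textbf{Part (3).} Suppose that $\mu_\cT$ is a boundary point. Then there is $u\ne0$ such that $f_u$ attains its global maximum $f^*$ at every point of $\cT$. Since $f_u$ is non-constant and has mean zero under the uniform distribution, $f^*>0$.

\emph{Symmetrization.} Index $h_c=h_{c,1}$ by $S_c$, and make the invertible linear substitution $y_c=\frac12Hh_c$. By Eq.~\eqref{eq:H}, $y_c$ ranges over the eight sign vectors with product $1$ and the eight vectors $\pm2e_i$. This set is preserved by an even number of sign changes. Hence each $\gamma\in\cC$ acts as a bijection on configurations through
\[
x_i\mapsto\gamma_ix_i,\qquad y_{c,i}\mapsto\gamma_iy_{c,i}.
\]
The action preserves $D(x)$ and $f_w=2\sum_c\langle y_c,x_{S_c}\rangle$, so it preserves $\cT$. Let $\bar f$ be the average of $f_u$ over this action. Then $\bar f\le f^*$, with equality on $\cT$, and $\bar f$ has mean zero.

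The function $f_u$ is a polynomial of degree at most two in $(x,y)$. By Lemma \ref{le:checks} (3), averaging removes every non-constant monomial except products of two variables with the same index $i$. Let $\zeta_{c,i}=x_iy_{c,i}$. Using $x_i^2=1$ and Lemma \ref{le:checks} (1), we can write
\begin{align*}
\bar f&=f_0+\sum_c\varphi_c(\zeta_c)+\sum_{\{c,c'\}:\,S_c\cap S_{c'}=\{i\}}\eta_{cc'}(\zeta_{c,i}-1)(\zeta_{c',i}-1),\\
\varphi_c(\zeta)&=\sum_{i\in S_c}\lambda_{c,i}(\zeta_i-1)+\sum_{i\in S_c}\lambda'_{c,i}(\zeta_i^2-1),
\end{align*}
for some real coefficients. Consider configurations with optimal $h$. If $c$ is not a defect, then $\zeta_c=\one$, and every term involving $c$ vanishes. If $c$ is a defect, then $\zeta_c$ can be chosen freely in
\[
\cA=\{2e_i\mid i\in S_c\}\cup\{\one-2e_i\mid i\in S_c\}.
\]
By Lemma \ref{le:checks} (2), we may prescribe any even set of defects.

\emph{The terms $\varphi_c$ vanish.} Each check belongs to a family of four checks that have distinct blocks and distinct exchange units. These four checks share no unit. Taking any two of them, $c$ and $c'$, as the defects gives a point of $\cT$. Therefore
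\[
f_0+\varphi_c(\zeta)+\varphi_{c'}(\zeta')=f^*,\qquad\forall\,\zeta,\zeta'\in\cA.
\]
It follows that each of the four functions equals $(f^*-f_0)/2$ on $\cA$. Taking all four checks as defects gives $f_0+2(f^*-f_0)\le f^*$. Taking no defects gives $f_0\le f^*$. Hence $f_0=f^*$ and $\varphi_c=0$ on $\cA$. Evaluating at $\one-2e_i$ gives $\lambda_{c,i}=0$. Evaluating at $2e_i$ then shows that $\lambda'_{c,i}$ does not depend on $i$. Since $\|\zeta_c\|^2=\|y_c\|^2=4$ on every configuration, $\varphi_c(\zeta_c)$ vanishes identically.

\emph{The cross terms vanish.} Let $c$ and $c'$ share the unit $i$, and take them as the only defects. Then
\[
f^*+\eta_{cc'}(\zeta_{c,i}-1)(\zeta_{c',i}-1)\le f^*.
\]
On $\cA$, each of the two factors takes both values $1$ and $-1$. Hence $\eta_{cc'}=0$.

We conclude that $\bar f\equiv f^*>0$. This contradicts the fact that $\bar f$ has mean zero.

\section{Supplementary Results for Section \ref{sec:sa}}
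From now on, $C$ and $c$ denote positive constants that do not depend on time and may change from line to line. Let $\cF_k$ be the history up to $(\theta_k,Z_k)$. We use the following theorem of \citet{rs}. If $V_k,a_k,b_k,c_k$ are non-negative and adapted, $\Ex[V_{k+1}\mid\cF_k]\le(1+a_k)V_k-b_k+c_k$, and $\sum_k(a_k+c_k)<\infty$ almost surely, then $V_k$ converges and $\sum_kb_k<\infty$ almost surely.

\subsection{Removing the Markovian Noise}
We say that a stochastic matrix $P$ is \emph{$\Lambda$-ergodic} if there are an integer $L\ge1$ and a state $Z^\circ$ such that $P^L(Z,Z^\circ)\ge L/\Lambda$ for every $Z$. The following decomposition is standard \citep{bmp}.

\begin{lemma}\label{le:poisson}
Suppose that, given $\cF_k$, the state $Z_{k+1}$ has distribution $P_{\theta_k}(Z_k,\cdot)$, where $P_\theta$ is Lipschitz in $\theta$. Suppose that $P_{\theta_k}$ and $P_{\theta_{k+1}}$ are $\Lambda$-ergodic for every possible outcome of the iteration. Let $\bar\phi(\theta)$ be the stationary mean of $\phi$ under $P_\theta$, and define
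\[
g_\theta=\sum_{t\ge1}\big(P_\theta^t\phi-\bar\phi(\theta)\big),\qquad\tilde\theta_k=\theta_k-\alpha_kg_{\theta_k}(Z_k).
\]
Then $\|\tilde\theta_k-\theta_k\|\le C\Lambda\alpha_k$, and
\[
\tilde\theta_{k+1}=\tilde\theta_k+\alpha_k\big(m(\theta_k)-\bar\phi(\theta_k)\big)+\alpha_k\omega_{k+1}+e_k,
\]
where $\Ex[\omega_{k+1}\mid\cF_k]=0$, $\|\omega_{k+1}\|\le C\Lambda$, and $\|e_k\|\le C\Lambda^2(\alpha_k^2+\alpha_k-\alpha_{k+1})$.
\end{lemma}
\begin{proof}
Let $P$ and $P'$ be $\Lambda$-ergodic, with stationary distributions $\pi$ and $\pi'$. Put $R=\sum_{t\ge0}(P^t-\one\pi)$, and define $R'$ in the same way. In the maximum row-sum norm, $\|R\|,\|R'\|\le2\Lambda$. We also have
\[
\pi'-\pi=\pi'(P'-P)R,\qquad R'-R=R'(P'-P)R-\one(\pi'-\pi)R.
\]
Hence $g_{\theta_k}$ and $g_{\theta_{k+1}}$ are bounded by $C\Lambda$, and they differ by at most $C\Lambda^2\alpha_k$. The decomposition holds with
\begin{align*}
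\omega_{k+1}&=M_{k+1}-m(\theta_k)-\big[\phi(Z_{k+1})-\bar\phi(\theta_k)+g_{\theta_k}(Z_{k+1})-g_{\theta_k}(Z_k)\big],\\
e_k&=\alpha_kg_{\theta_k}(Z_{k+1})-\alpha_{k+1}g_{\theta_{k+1}}(Z_{k+1}).
\end{align*}
The first vector is conditionally centered because $g_\theta=P_\theta(\phi-\bar\phi(\theta)+g_\theta)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:local}}\label{pf:local}
From time $k_0$, define the \emph{confined algorithm}. It uses the same randomness as Algorithm \ref{alg}, but refuses every flip that would take a chain out of $\cU$. The two algorithms agree until the first refusal. In this section, all iterates are those of the confined algorithm, and $P_\theta$ is its transition matrix on $\cU^N$ for one iteration. Let
\[
\sigma=\inf\{k\ge k_0\mid\|u_k\|>\rho_0\}.
\]
We take $k_0$ so large that $s_{k_0}\ge0$ and $\|u_{k+1}-u_k\|\le1/2$ for all $k\ge k_0$.

\begin{lemma}\label{le:confined}
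The confined algorithm has the following properties.
\begin{enumerate}[(1)]
\item The matrix $P_\theta$ is Lipschitz in $\theta$. For $\theta=\theta^\circ+sv+u$ with $s\ge0$ and $\|u\|\le1$, it is $C$-ergodic, and $\|\bar\phi(\theta)-\mu(u)\|\le Ce^{-cs}$.
\item If all chains lie in $\cT$ at time $k_0$, then the probability of a refusal in some iteration $k<\sigma$ is at most $C\sum_{k\ge k_0}e^{-\Delta s_k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The entries of $P_\theta$ are fixed polynomials in logistic functions of linear forms in $\theta$, so they are Lipschitz. For the stated values of $\theta$, a flip that does not decrease $f_v$ is drawn with probability at least $c$. A flip that does not increase $f_v$ is declined with probability at least $c$. Suppose that a chain accepts exactly those flips that stay in $\cU$ and strictly increase $f_v$. By Definition \ref{def:trap} (2), it reaches $\cT$ within a bounded number of updates. By Definition \ref{def:trap} (1), it can then move along $\cT$ to a fixed configuration and wait there. This prescribes a bounded number of decisions, each of probability at least $c$. Hence $P_\theta$ is $C$-ergodic.

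Each confined update is a Gibbs update for $\pi_\theta(\cdot\mid\cU)$, so this is the stationary distribution of each chain. It gives mass at most $Ce^{-cs}$ to $\cU\setminus\cT$, and its conditional distribution on $\cT$ is $\nu_u$.

(2) Fix a chain. An \emph{excursion} begins with an update made from a configuration in $\cT$. It ends as soon as an update leaves the chain in $\cT$, or at time $\sigma$. By the argument above, from any point of an excursion, the conditional expectation of the number of remaining updates is at most $C$.

A \emph{descent of size $j>0$} occurs when the sampler draws a flip that lowers $f_v$ by $j$, whether or not the flip is refused. There are finitely many possible sizes. Consider an excursion that begins in iteration $k$. Since $s_k$ is increasing, each of its updates is a descent of size $j$ with conditional probability at most $Ce^{-js_k}$. Summing over the remaining updates, from any stopping time the probability that the excursion has a further descent and that the next one has size $j$ is at most $Ce^{-js_k}$.

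By Definition \ref{def:trap} (3), an excursion that contains a refusal has descents of total size at least $\Delta$. There are finitely many sequences of sizes $(j_1,\dots,j_l)$ whose partial sums first reach $\Delta$ at the last term. By successive conditioning, each has probability at most $C^le^{-\Delta s_k}$. Finally, at most $NKn$ excursions begin in each iteration, counting all chains. A union bound completes the proof.
\end{proof}

Let $\tilde u_k=\tilde\theta_k-\theta^\circ-s_kv$ and
\[
\delta_k=\alpha_k^2+(\alpha_k-\alpha_{k+1})+\alpha_ke^{-cs_k}.
\]
We have $\sum_k\delta_k<\infty$, where the last term is compared with $\int e^{-cs}\,ds$. For $k<\sigma$, Lemmas \ref{le:poisson} and \ref{le:confined} and Assumption \ref{as} (2) give
\[
\tilde u_{k+1}=\tilde u_k+\alpha_kF(u_k)+\alpha_k\omega_{k+1}+e_k',\qquad\|\omega_{k+1}\|\le C,\quad\|e_k'\|\le C\delta_k.
\]
Moreover, $\|\tilde u_k-u_k\|\le C\alpha_k$ for $k\le\sigma$. Expanding the square and using Eq.~\eqref{eq:drift}, we obtain for $k<\sigma$ that
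\begin{align}\label{eq:rec1}
\Ex[p(\tilde u_{k+1})^2\mid\cF_k]\le(1-2\lambda\alpha_k)\,p(\tilde u_k)^2+C\delta_k.
\end{align}
Since $F(u_k)\in E^\perp$, the component in the kernel has no drift:
\begin{align}\label{eq:rec2}
(I-\Pi)\tilde u_{k+1}=(I-\Pi)\tilde u_k+\alpha_k(I-\Pi)\omega_{k+1}+(I-\Pi)e_k'.
\end{align}
Together, these relations give $\Ex[\|\tilde u_{k+1}\|^2\mid\cF_k]\le\|\tilde u_k\|^2+C\delta_k$ for $k<\sigma$. For large $k_0$, we have $\|\tilde u_\sigma\|\ge\rho_0/2$ whenever $\sigma<\infty$. Optional stopping therefore yields
\[
\Pr(\sigma<\infty\mid\cF_{k_0})\le\frac4{\rho_0^2}\Big((\rho+C\alpha_{k_0})^2+C\sum_{k\ge k_0}\delta_k\Big).
\]
This is at most $\delta/2$ when $\rho$ is small and $k_0$ is large. By Lemma \ref{le:confined} (2) and Eq.~\eqref{eq:summable}, the probability of a refusal before $\sigma$ is also at most $\delta/2$ for large $k_0$. Hence, with probability at least $1-\delta$, we have $\sigma=\infty$ and the two algorithms agree forever.

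Apply the Robbins--Siegmund theorem to Eq.~\eqref{eq:rec1}, stopped at $\sigma$. On $\{\sigma=\infty\}$, the sequence $p(\tilde u_k)$ converges and $\sum_k\alpha_kp(\tilde u_k)^2<\infty$, so its limit is zero. The stopped martingale in Eq.~\eqref{eq:rec2} is bounded in $L^2$, and the errors $e_k'$ are summable. Thus $(I-\Pi)\tilde u_k$ converges on the same event. Since $\tilde u_k-u_k\to0$, the proof is complete.

\subsection{Proof of Lemma \ref{le:enter}}\label{pf:enter}
In any iteration and for any $z$, there is a positive probability that all chains end at $z$. Independently, $M_{k+1}$ takes finitely many values, with conditional mean $m(\theta_k)$. For any given vector $u$, one of these values satisfies $\langle u,M_{k+1}-m(\theta_k)\rangle\le0$. Every finite sequence of such choices has positive probability. It therefore suffices to exhibit a suitable sequence. Let $D_0$ be the diameter of $\cM$, and let $D=D_0+\|v\|+1$.

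\vspace{2mm}\noindent\textbf{Waiting for Small Stepsizes.} At first, we send all chains to a maximizer of $f_{\theta_k}$, as in herding. Since $M_{k+1}\in\cM$, this gives $\|\theta_{k+1}\|^2\le\|\theta_k\|^2+D_0^2\alpha_k^2$. Hence $\|\theta_k\|\le R_0$ for a constant $R_0$ that does not depend on the length of this phase.

By Assumption \ref{as}, there are $\bar s\ge0$ and $\eta,\rho_1\in(0,1]$ such that $\cM$ contains the following balls:
\begin{itemize}
\item the ball of radius $\eta$ around $m(\theta^\circ+sv+u)-v$, for all $s\ge\bar s$ and $\|u\|\le\rho_1$;
\item the ball of radius $2\eta$ around $m(\theta)$, for all $\|\theta\|\le R_1:=R_0+\|\theta^\circ+\bar sv\|+1$.
\end{itemize}
The second statement uses continuity of $m(\cdot)$ and compactness. End the first phase at a time $k_1$ with $D^2\sum_{k\ge k_1}\alpha_k^2\le\rho_1^2$.

\vspace{2mm}\noindent\textbf{Tracking a Reference Path.} Choose $k_2$ with $\tau_{k_2}-\tau_{k_1}\ge R_1/\eta$. Define $\vartheta_{k_1}=\theta_{k_1}$ and $\vartheta_{k+1}=\vartheta_k+\alpha_kv_k$, where
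\[
v_k=\frac{\theta^\circ+\bar sv-\theta_{k_1}}{\tau_{k_2}-\tau_{k_1}}\ \text{ for }k_1\le k<k_2,\qquad v_k=v\ \text{ for }k\ge k_2.
\]
Then $\|v_k\|\le\eta$ for $k<k_2$. For $k\ge k_2$, we have $\vartheta_k=\theta^\circ+(s_0+\tau_k)v$ with $s_0=\bar s-\tau_{k_2}$.

Let $d_k=\theta_k-\vartheta_k$. Whenever $\|d_k\|\le\rho_1$, the polytope $\cM$ contains the ball of radius $\eta$ around $m(\theta_k)-v_k$. We send all chains to a configuration $z$ that maximizes $\langle d_k,T(z)\rangle$, so that
\[
\langle d_k,T(z)\rangle\ge\langle d_k,m(\theta_k)-v_k\rangle+\eta\|d_k\|.
\]
We choose $M_{k+1}$ with $\langle d_k,M_{k+1}-m(\theta_k)\rangle\le0$. Then
\[
\|d_{k+1}\|^2\le\|d_k\|^2-2\eta\alpha_k\|d_k\|+D^2\alpha_k^2.
\]
Since $d_{k_1}=0$, induction gives $\|d_k\|\le\rho_1$ for all $k\ge k_1$. The same inequality shows that $\|d_k\|$ converges and $\sum_k\alpha_k\|d_k\|<\infty$. Hence $d_k\to0$, and $d_k=u_k$ for $k\ge k_2$.

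Finally, follow this sequence up to time $k_0-1$, and then send all chains to a point of $\cT$. This gives $\|u_{k_0}\|\le\|d_{k_0-1}\|+D\alpha_{k_0-1}$, which is at most $\rho$ for large $k_0$.

\section{Supplementary Results for Section \ref{sec:app}}
\subsection{Proof of Theorem \ref{thm:steps}}\label{pf:steps}
\begin{lemma}\label{le:converge}
Consider a fully visible model with $m\in\inte\cM$, under Condition \ref{cond}. Suppose that $\bar\phi(\theta)=\Ex_{\pi_\theta}[T]$, and that the hypotheses of Lemma \ref{le:poisson} hold at time $k$ with a deterministic $\Lambda_k\ge1$. If the numbers $\epsilon_k=\Lambda_k^4(\alpha_k^2+\alpha_k-\alpha_{k+1})$ are summable, then $\theta_k\to\theta^*$ almost surely.
\end{lemma}
\begin{proof}
Let $V_k=\|\tilde\theta_k-\theta^*\|^2$. By concavity, $\langle\theta_k-\theta^*,\nabla\ell(\theta_k)\rangle\le\ell(\theta_k)-\ell(\theta^*)$. Using Lemma \ref{le:poisson} and $2\sqrt{V_k}\le1+V_k$, we obtain
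\[
\Ex[V_{k+1}\mid\cF_k]\le(1+C\epsilon_k)V_k-2\alpha_k\big(\ell(\theta^*)-\ell(\theta_k)\big)+C\epsilon_k.
\]
By the Robbins--Siegmund theorem, $V_k$ converges, and $\ell(\theta_k)\to\ell(\theta^*)$ along a subsequence. Along this subsequence $\theta_k\to\theta^*$. Since $\|\tilde\theta_k-\theta_k\|\le C\Lambda_k\alpha_k\to0$, the limit of $V_k$ is zero.
\end{proof}

\noindent\textbf{Part (1).} We have $\|\theta_k\|,\|\theta_{k+1}\|\le C(1+\tau_k)$ and $\tau_k=o(\log k)$. Every entry of the transition matrix of Algorithm \ref{alg} is at least $e^{-C(1+\|\theta\|)}$. We may therefore take $\Lambda_k=C(k+1)^{1/8}$. The series $\sum_k(k+1)^{1/2}\alpha_k^2$ converges because $\alpha_k=O(1/k)$. The series $\sum_k(k+1)^{1/2}(\alpha_k-\alpha_{k+1})$ converges by summation by parts. Hence Lemma \ref{le:converge} applies.

\vspace{2mm}\noindent\textbf{Part (2).} There is $a>0$ with $\tau_k\ge a\log k-C$. Choose $r>20/a$, and consider the complete bipartite machine of Section \ref{sec:construction} with all units observed. By Proposition \ref{prop:trap} (2), there is a distribution in the model with mean $m=\frac{79}{160}w$, which we take as the data. Assumption \ref{as} holds with $\theta^\circ=0$, $\psi=0$, $v=w/160$, and $\Delta=r/20$. Eq.~\eqref{eq:summable} holds because $a\Delta>1$. By Theorem \ref{thm:general}, PCD diverges from the stated initialization with some probability $p_0>0$.

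Now take $J$ disjoint copies of this machine, with the product data distribution and the same sweep order in each copy. The degree is bounded, and $n$ is proportional to $J$. The Gibbs sampler for the data consists of $J$ independent copies of a fixed ergodic chain, so it mixes in $O(\log n)$ sweeps. The copies also evolve independently under PCD. The log-likelihood is a sum of $J$ non-positive terms, so it tends to $-\infty$ if one copy diverges. This happens with probability $1-(1-p_0)^J$.

\subsection{Proof of Proposition \ref{prop:constant}}\label{pf:constant}
Let $w_0$ be the vector with unit edge weights and zero biases, and let $t=0.3$. The generating function of the even subgraphs of the cube is $G(t)=1+6t^4+16t^6+9t^8$. By symmetry and the high-temperature expansion, $m=\varrho w_0$ with
\[
\varrho=t+\frac{(1-t^2)G'(t)}{12G(t)}>0.36.
\]
Consider the six configurations that equal $1$ on one face of the cube and $-1$ on the opposite face. Their average feature vector is $w_0/3$. In each of them, every flip lowers $f_{w_0}$ by $2$.

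Let $\alpha$ be the stepsize, and suppose that $\|\theta_k\|\le R$. With conditional probability bounded below in terms of $R$, iteration $k$ places $N/6$ chains at each of the six configurations. As long as no chain flips afterwards,
\[
\theta_{k+j}=\theta_k+j\alpha(\varrho-\tfrac13)w_0+\alpha W_j.
\]
Here $W_j$ is the accumulated mini-batch noise. It is a centered random walk, independent of the randomness used by the sweeps. Fix a small $\eta>0$. By the strong law of large numbers, there is $C_0$ such that $\|W_j\|\le C_0+\eta j$ for all $j$ with probability at least $1/2$. On this event, every flip in iteration $k+j$ would lower $f_{\theta_{k+j}}$ by at least $cj-C$. The probability that no flip ever occurs is then at least
\[
\prod_{j\ge1}(1+e^{C-cj})^{-8NK}>0.
\]
Thus $\Pr(\|\theta_j\|\to\infty\mid\cF_k)\ge c_R>0$ whenever $\|\theta_k\|\le R$. By L\'evy's zero--one law, this conditional probability converges almost surely to the indicator of $\{\|\theta_j\|\to\infty\}$. Therefore $\|\theta_k\|\le R$ can occur infinitely often only on a null set. As $R$ is arbitrary, $\|\theta_k\|\to\infty$ almost surely, and hence $\ell(\theta_k)\to-\infty$.

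\subsection{Proof of Theorem \ref{thm:pt}}\label{pf:pt}
Sweeps and swaps preserve $\bigotimes_l\pi_{\beta_l\theta}$. The transition matrix is Lipschitz in $\theta$, because the logistic function and $t\mapsto\min\{1,e^t\}$ are Lipschitz.

\vspace{2mm}\noindent\textbf{Part (1).} The sampler enters the proof of Theorem \ref{thm:general} only through Lemma \ref{le:confined} and the first sentence of Appendix \ref{pf:enter}. That sentence remains true: the sweeps can send every member of every ladder to the same $z$, and the swaps then change nothing.

For Lemma \ref{le:confined}, confine every member to $\cU$, and follow each configuration through the swaps. At every temperature, the decisions prescribed in that proof have probability at least $c$. All configurations can therefore be brought to the same point of $\cT$ in bounded time, whatever the swaps do. This gives $C$-ergodicity and the bound on the length of excursions. The stationary distribution of a ladder is $\bigotimes_l\pi_{\beta_l\theta}(\cdot\mid\cU)$, so $\bar\phi$ is unchanged. A descent of size $j$ now has probability at most $Ce^{-\beta_Bjs_k}$. Hence Lemma \ref{le:confined} holds with $\beta_B\Delta$ in place of $\Delta$, and the rest of the proof is unchanged.

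\vspace{2mm}\noindent\textbf{Part (2).} Fix $\theta$, and let $z^*$ maximize $f_\theta$. After its sweeps, the member with $\beta_B=0$ equals $z^*$ with probability $2^{-n}$. Any other member that starts at $z^*$ stays there with probability at least $2^{-nK}$. If $z^B=z^*$, then all swaps are accepted. They move $z^*$ to the first position and shift the other members by one position. By induction, after $j\le B$ iterations the first $j$ members equal $z^*$ with probability at least $2^{-nKBj}$.

Thus the transition matrix of the $N$ ladders is $\Lambda$-ergodic with $\Lambda=B\,2^{nKNB^2}$, for every $\theta$. Lemma \ref{le:converge} applies with this constant $\Lambda$, which completes the proof.

\end{document}
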